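\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\softmax}{softmax}

\title{A Short Proof of the Sharpness-Based Generalization Bound\\ for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lintilhac and Shaikh gave a PAC-Bayes bound for transformers that interpolate a function of
Fourier degree $D$ and sparsity $\omega$ and are no larger and no sharper than an explicit
construction. Their proof computes the gradient and Hessian of the construction and then perturbs
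both. We replace this analysis by one forward pass through the noisy network, using two
elementary inequalities and no derivative of the network. We obtain the same sharpness term
$O(\sigma^2\omega D^3)$ and the same norm term, and their perturbation term becomes unnecessary
throughout the range of $\sigma$ for which they estimate it. The original statement needs a
correction: we show that it is false as printed, and we prove it with the assumptions in the form
in which the original argument uses them.
\end{abstract}

Transformers can express parities \cite{chiang,liu}, but they are biased against learning
sensitive functions \cite{hahn,kover}. Generalization bounds for them have mostly been based on
norms and covering numbers \cite{edelman,trauger}. Lintilhac and Shaikh \cite{LS} proposed a route
through flat minima. They build a transformer for each function with a sparse Fourier spectrum,
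estimate its norm and sharpness, and pass these estimates to any interpolator that does at least
as well on both.

Nearly all of their proof is spent on the construction. A Taylor expansion of the loss calls for
seven gradient blocks, six Hessian blocks, and a perturbation bound for each of them, on an event
where no ReLU changes sign. This paper starts from the observation that PAC-Bayes needs only the
mean square change of the output under weight noise, and that this quantity can be bounded
directly.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the bound of \cite{LS}, for the same construction, by a short argument that is
complete in Section~\ref{sec:results}. It works at every noise level and allows ReLUs to change
sign.
\item We obtain a smaller perturbation term $P$, which the main term absorbs in the range
considered in \cite{LS}.
\item We identify three points where the printed statement differs from what its proof uses, and
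give a counterexample for each (Appendix~\ref{app:counter}). We also prove what remains true under
the printed assumptions (Appendix~\ref{app:variants}). The main proof uses neither appendix.
\end{enumerate}

The targets are the functions
\[
f(z)=\sum_{t=1}^{\omega}c_t\chi_{S_t}(z),\qquad z\in\{0,1\}^T,\quad |S_t|=D\ge1,\quad \omega\le T,
\]
where $\chi_S(z)$ is $1$ if $\sum_{s\in S}z_s$ is even and $0$ otherwise. We take $T\ge4$,
$\sum_t c_t^2\le1$ and $c_t\ge T^{-4}$. These conditions on the coefficients are implicit in
\cite{LS}, in the estimates $C:=\sum_t c_t\le\sqrt\omega$ and $\ln^2(c_tT^2)\le4\ln^2T$.

Let $d=T+1$, and let $p_1,\dots,p_{T+1},\e$ be the standard basis of $\R^{d+1}$. The tokens are
$x_t=p_t+z_t\e$, with $z_{T+1}=0$. The transformer has $4(D+1)$ hidden units and parameters
$\theta=(W_1,V_1,M,\Gamma,F,W_2,V_2)\in\R^n$, so $n=O(d^2)$. It computes
\begin{align*}
\alpha_t&=\softmax\big((x_t^\top W_1x_s)_{s\le T+1}\big), &
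b_t&=V_1^\top\textstyle\sum_s\alpha_{ts}x_s,\\
a_t&=(M^\top b_t+\Gamma)_+, &
y_t&=\e^\top F^\top a_t,\qquad g_t=p_t+y_t\e,\\
\pi&=\softmax\big((g_{T+1}^\top W_2\,g_t)_{t\le\omega}\big), &
\cT(z,\theta)&=V_2^\top\textstyle\sum_{t}\pi_tg_t .
\end{align*}
These formulas include two conventions under which \cite{LS} computes the sharpness:
\begin{itemize}
\item[(C1)] the positional coordinates of $g_t$ do not depend on the parameters;
\item[(C2)] the second attention layer gives no weight to positions $t>\omega$.
\end{itemize}
Appendix~\ref{app:variants} removes both and treats randomly projected positions.

The loss is $\ell(z,\theta)=(\cT(z,\theta)-f(z))^2$. Its mean under an arbitrary input
distribution is $L(\theta)$, and its mean over $m$ independent samples is $\hat L(\theta)$.
Throughout, $Z\sim\mathcal N(0,I_n)$ and $\epsilon=\sigma Z$. Unmarked norms are Euclidean or
Frobenius, and $\lesssim$ and $O(\cdot)$ hide absolute constants.

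\section{Theoretical Results}\label{sec:results}

\begin{definition}[Perturbed sharpness and sub-Gaussian constant]
The expected Hessian trace at noise variance $s$, and its average over variances up to $\sigma^2$,
are
\[
H_s(\theta)=\Tr\nabla_\theta^2\,\E\hat L(\theta+\sqrt s\,Z),\qquad
\bar H(\theta)=\frac1{\sigma^2}\int_0^{\sigma^2}H_s(\theta)\,ds .
\]
We write $\kappa(\theta)$ for the least $\kappa\ge0$ such that
$\E_z\exp\big(t[\ell(z,\theta)-L(\theta)]\big)\le\exp(\kappa^2t^2/2)$ for all real $t$.
\end{definition}

The loss is continuous and grows polynomially in $\theta$. By Hoeffding's lemma, $\kappa$ also
grows at most polynomially. The function $U(\theta,s)=\E\hat L(\theta+\sqrt sZ)$ is smooth for
$s>0$, is continuous at $s=0$, and solves the heat equation $\partial_sU=\frac12\Tr\nabla^2_\theta U$.
Integrating in $s$ gives the exact identity
\begin{equation}\label{eq:heat}
\E\hat L(\theta+\epsilon)=\hat L(\theta)+\tfrac{\sigma^2}{2}\bar H(\theta).
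\end{equation}

\begin{theorem}\label{thm:main}
Let $\Theta$ be the construction of \cite{LS} for $f$, recalled in Step~1. Fix $\sigma,\Sigma>0$
and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\hat\Theta$ such that
$\hat L(\hat\Theta)=0$, $\|\hat\Theta\|\le\|\Theta\|$ and
\[
\textup{(H1)}\quad\bar H(\hat\Theta)\le\bar H(\Theta),\qquad\qquad
\textup{(H2)}\quad\E\,\kappa(\hat\Theta+\epsilon)^2\le\Sigma^2
\]
satisfies
\begin{equation}\label{eq:main}
\E L(\hat\Theta+\epsilon)\le\sigma^2\big(O(\omega D^3)+P\big)
+2\sqrt{\frac{\Sigma^2}{2m}\Big(\frac{O(D^3+\omega D\ln^2T)}{2\sigma^2}+\ln\frac1\delta\Big)},
\end{equation}
where $P=O\big(\omega D^3(\sigma dD)^{18}\big)$. In particular, $P$ may be omitted if
$\sigma\le1/(dD)$.
\end{theorem}

The analytic $P$ of \cite{LS} is derived for $\sigma\le1/(16dD)$ and has order at least
$\sigma dD^5\omega^{5/2}\ln T$. In that range ours is $O(\sigma dD^4\omega)$.

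\begin{remark}[On domination]
The printed hypothesis in \cite{LS} compares expected Hessian traces at the single variance
$\sigma^2$. The proof there passes, by an approximate equality, to
$\E\hat L(\hat\Theta+\epsilon)\le\E\hat L(\Theta+\epsilon)$, and uses only this inequality.
By \eqref{eq:heat}, for interpolators this inequality is \emph{equivalent} to (H1). A comparison
at one variance is not enough (Proposition~\ref{prop:counter}(a)).
\end{remark}

\begin{remark}[On sub-Gaussianity]
The printed hypothesis is $\kappa(\hat\Theta)\le\Sigma$. The proof in \cite{LS} invokes
\cite[Theorem~5.1]{alquier}, which assumes such a bound for \emph{every} $\theta$. Condition (H2)
is weaker than that assumption, and it holds on the whole ball $\|\hat\Theta\|\le\|\Theta\|$ for
some finite $\Sigma$. A bound at $\hat\Theta$ alone is not enough
(Proposition~\ref{prop:counter}(b)).
\end{remark}

\paragraph{Proof Strategy.}
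We reveal the noise one matrix at a time. Given the earlier layers, each matrix contributes
centered Gaussian noise. In an attention layer, its effect does not grow with the number of
positions. In the MLP, all hidden units receive independent noise with the \emph{same} law, so on
average the noise acts as a shift of the scalar input of the MLP. This bounds the perturbed loss
of the construction, and a Gaussian change of measure finishes the proof.

\subsection{Step 1: The Construction Is Stable under Noise}

The construction $\Theta$ of \cite{LS} is
\begin{gather*}
W_1=2\ln T\sum_{t\le\omega}\sum_{s\in S_t}p_tp_s^\top,\qquad V_1=\e\e^\top,\qquad
M=\e\mathbf 1^\top,\qquad F=v\e^\top,\\
W_2=p_{T+1}w^\top,\quad w=\sum_{t\le\omega}\ln(c_tT^2)\,p_t,\qquad V_2=C\e .
\end{gather*}
The hidden units form quadruples indexed by $i=0,\dots,D$. On quadruple $i$ the biases $\Gamma_j$
are $-\frac iD+\frac1{4D}(2,1,-1,-2)$. The output weights $v_j$ are $4D(1,-1,-1,1)$ for even $i$
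and zero for odd $i$. Thus $32D^3\le\|v\|^2\le64D^3$ and $\|w\|^2\le4\omega\ln^2T$, and summing
the squares of all entries gives
\begin{equation}\label{eq:norm}
\|\Theta\|^2\lesssim D^3+\omega D\ln^2T .
\end{equation}

Put $u_t=\e^\top b_t$. Then $y_t=\psi(u_t)$, where $\psi(u)=\sum_jv_j(u+\Gamma_j)_+$ is a sum of
disjoint trapezoids. It takes values in $[0,1]$ and is $4D$-Lipschitz. Within distance $1/(4D)$
of $i/D$ it equals $1$ for even $i$ and $0$ for odd $i$. For $t\le\omega$, the attention
$\alpha_t$ is constant on $S_t$ and has mass less than $T/(DT^2)\le1/(4D)$ elsewhere. Hence
\begin{equation}\label{eq:grid}
\Big|u_t-\frac1D\sum_{s\in S_t}z_s\Big|<\frac1{4D},
\end{equation}
and so $y_t=\chi_{S_t}(z)$. Since $\pi_t=c_t/C$, we have $\cT(z,\Theta)=f(z)$ for every $z$.

\begin{lemma}[Attention]\label{lem:att}
Let $\pi=\softmax(q)$ and $\tilde\pi=\softmax(q+\xi)$, where each $\xi_t$ is a centered Gaussian
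of variance at most $\tau^2$, with any dependence between coordinates. Then
$\E\|\tilde\pi-\pi\|_1^2\le\tau^2$.
\end{lemma}
\begin{proof}
By Pinsker's inequality,
\[
\|\tilde\pi-\pi\|_1^2\le2\,\mathrm{KL}(\pi\|\tilde\pi)
=2\ln\sum_t\pi_t\exp(\xi_t)-2\sum_t\pi_t\xi_t .
\]
By Jensen's inequality, the mean of the right side is at most
$2\ln\sum_t\pi_t\E\exp(\xi_t)\le\tau^2$.
\end{proof}

\begin{lemma}[MLP]\label{lem:mlp}
If the $\xi_j$ are independent $\mathcal N(0,\tau^2)$ variables, then for all real $u,u'$,
\[
\E\Big(\sum_jv_j(u'+\Gamma_j+\xi_j)_+-\psi(u)\Big)^2
\le\|v\|^2\tau^2+16D^2\big((u'-u)^2+\tau^2\big).
\]
\end{lemma}
\begin{proof}
The summands are independent and ReLU is $1$-Lipschitz, so the sum has variance at most
$\|v\|^2\tau^2$. The $\xi_j$ have the same law, so the sum has mean $\E\psi(u'+\xi_1)$. The squared
bias is therefore at most $(4D)^2\,\E(u'-u+\xi_1)^2$.
\end{proof}

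\begin{theorem}\label{thm:stable}
For every input $z$ and every $\sigma>0$,
\[
\E\big(\cT(z,\Theta+\epsilon)-\cT(z,\Theta)\big)^2
\lesssim\sigma^2\omega D^3\big(1+(\sigma D\sqrt n)^{18}\big).
\]
\end{theorem}
\begin{proof}
Tildes denote activations at $\Theta+\epsilon$, and $\epsilon_M,\epsilon_F,\dots$ are the blocks
of $\epsilon$. Put $r=1+D\|\epsilon\|$. Since $\E r^{18}\lesssim1+(\sigma D\sqrt n)^{18}$, it
suffices to prove a bound of order $\sigma^2\omega D^3\,\E r^{18}$.

\emph{First attention layer.} Let $\bar x_t=\sum_s\tilde\alpha_{ts}x_s$. Then
$\|\bar x_t\|\le\sqrt2$, so $\|\tilde b_t\|\lesssim r$, and
\[
\tilde u_t-u_t=\sum_s(\tilde\alpha_{ts}-\alpha_{ts})z_s+\bar x_t^\top\epsilon_{V_1}\e .
\]
The logit noise $x_t^\top\epsilon_{W_1}x_s$ has variance at most $4\sigma^2$, so
Lemma~\ref{lem:att} bounds the first term. Given $\bar x_t$, the second is centered with variance
at most $2\sigma^2$. Hence $\E(\tilde u_t-u_t)^2\lesssim\sigma^2$.

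\emph{MLP.} With $\xi_t=\epsilon_M^\top\tilde b_t+\epsilon_\Gamma$ we have
\[
\tilde a_t=(\tilde u_t\mathbf 1+\Gamma+\xi_t)_+,\qquad
\tilde y_t=v^\top\tilde a_t+\tilde a_t^\top\epsilon_F\e .
\]
For every $\epsilon$ and $t$, we have $\|\xi_t\|\lesssim\|\epsilon\|r\le r^2/D$, and therefore
\begin{equation}\label{eq:sizes}
\|\tilde a_t\|\lesssim\sqrt D\,r^2,\qquad
|\tilde y_t|\le\psi(\tilde u_t)+\|v\|\|\xi_t\|+\|\epsilon\|\|\tilde a_t\|\lesssim\sqrt D\,r^3 .
\end{equation}
Given $\tilde b_t$, the coordinates of $\xi_t$ are independent centered Gaussians with common
variance $\sigma^2(1+\|\tilde b_t\|^2)$. So Lemma~\ref{lem:mlp} applies to
$v^\top\tilde a_t-\psi(u_t)$. Given $\tilde a_t$, the term $\tilde a_t^\top\epsilon_F\e$ is
centered with variance $\sigma^2\|\tilde a_t\|^2$. Hence
\begin{equation}\label{eq:y}
\E(\tilde y_t-y_t)^2\lesssim
\sigma^2D^3\,\E r^2+D^2\,\E(\tilde u_t-u_t)^2+\sigma^2D\,\E r^4
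\lesssim\sigma^2D^3\,\E r^4 .
\end{equation}

\emph{Second attention layer.} Let $\gamma=\max_t\|\tilde g_t\|$, so that
$\gamma\lesssim\sqrt D\,r^3$ by \eqref{eq:sizes}. The matrix $W_2$ reads only positional
coordinates. By (C1), the logits therefore change by exactly
$\tilde g_{T+1}^\top\epsilon_{W_2}\tilde g_t$. Given all the $\tilde g_t$, this is a centered
Gaussian of variance at most $\sigma^2\gamma^4$. Now write
\begin{equation}\label{eq:split}
\cT(z,\Theta+\epsilon)-\cT(z,\Theta)
=C\sum_t\pi_t(\tilde y_t-y_t)+C\sum_t(\tilde\pi_t-\pi_t)\tilde y_t
+\epsilon_{V_2}^\top\sum_t\tilde\pi_t\tilde g_t ,
\end{equation}
and recall that $C^2\le\omega$. The first term has mean square
$O(\sigma^2\omega D^3\,\E r^4)$, by convexity and \eqref{eq:y}. The second is at most
$C\gamma\|\tilde\pi-\pi\|_1$ in absolute value. Lemma~\ref{lem:att}, applied given the
$\tilde g_t$, bounds its mean square by
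$\sigma^2\omega\,\E\gamma^6\lesssim\sigma^2\omega D^3\,\E r^{18}$. The third has mean square at
most $\sigma^2\E\gamma^2\lesssim\sigma^2D\,\E r^6$.
\end{proof}

\subsection{Step 2: PAC-Bayes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $K=\|\Theta\|^2/(2\sigma^2)+\ln(1/\delta)$ and $\lambda=\sqrt{2mK}/\Sigma$. Neither depends on
the sample. Let
\[
\Phi(\theta)=\lambda\big(L(\theta)-\hat L(\theta)\big)-\frac{\lambda^2\kappa(\theta)^2}{2m}.
\]
For each $\theta$, the mean of $\exp\Phi(\theta)$ over samples is at most $1$, by independence and
the definition of $\kappa$. By Fubini and Markov, with probability at least $1-\delta$ the sample
satisfies $\E_\epsilon\exp\Phi(\epsilon)\le1/\delta$. On this event, shifting the Gaussian and
applying Jensen's inequality gives, for all $\hat\Theta$,
\[
\frac1\delta\ge\E\exp\Big(\Phi(\hat\Theta+\epsilon)-\frac{\hat\Theta^\top\epsilon}{\sigma^2}
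-\frac{\|\hat\Theta\|^2}{2\sigma^2}\Big)
\ge\exp\Big(\E\Phi(\hat\Theta+\epsilon)-\frac{\|\hat\Theta\|^2}{2\sigma^2}\Big).
\]
So $\|\hat\Theta\|\le\|\Theta\|$ implies $\E\Phi(\hat\Theta+\epsilon)\le K$, and (H2) yields
\[
\E L(\hat\Theta+\epsilon)-\E\hat L(\hat\Theta+\epsilon)
\le\frac K\lambda+\frac{\lambda\Sigma^2}{2m}=2\sqrt{\frac{\Sigma^2K}{2m}} .
\]
By \eqref{eq:norm}, this is the last term of \eqref{eq:main}. Finally, \eqref{eq:heat} and (H1)
give
\begin{equation}\label{eq:transfer}
\E\hat L(\hat\Theta+\epsilon)=\tfrac{\sigma^2}2\bar H(\hat\Theta)
\le\tfrac{\sigma^2}2\bar H(\Theta)=\E\hat L(\Theta+\epsilon)-\hat L(\Theta).
\end{equation}
Since $\Theta$ computes $f$ and $n\lesssim d^2$, Theorem~\ref{thm:stable} bounds the right side by
$\sigma^2(O(\omega D^3)+P)$.
\end{proof}

\section{Further Discussion}

\paragraph{Implications.}
The proof shows where $\omega D^3$ comes from. It is $C^2\|v\|^2$, the squared gain from the hidden
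units to the output. The flat tops of the trapezoids make the construction exact, but its
stability does not depend on them. The semi-analytic use of the bound in \cite{LS} is also
retained, since the right side of \eqref{eq:transfer} can be measured on the construction instead
of being estimated.

\subsection{Related Work}
The construction, the idea of comparing the learner with it, and the form of \eqref{eq:main} are
due to Lintilhac and Shaikh \cite{LS}, whose MLP builds on \cite{liu,chiang}. We know of no other
proof of their bound. Using the expected perturbed loss as sharpness in a PAC-Bayes bound, and
propagating weight noise layer by layer, are familiar from Neyshabur et al.\ \cite{ney17,ney18}.
Bounds involving the Hessian trace are usually obtained by Taylor expansion, as in \cite{zhang}.

Step~2 is the standard PAC-Bayes argument \cite{alquier}. Sub-Gaussian constants averaged over the
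posterior, as in (H2), appear in Casado et al.\ \cite{casado}. Identity \eqref{eq:heat} is
classical; see \cite{starnes} for Gaussian smoothing as heat flow, and \cite{smoothhess} for the
Hessian of a smoothed ReLU network. Lemma~\ref{lem:att} combines two textbook inequalities, and a
related estimate for Gaussian logit noise is \cite[Lemma~5]{price}. Our contribution is the
derivative-free analysis in Step~1, together with the corrections.

\subsection{Limitations}
Theorem~\ref{thm:main} is not the printed statement of \cite{LS} word for word, because that
statement, with its analytic $P$, is false. Under the printed hypotheses we obtain
\eqref{eq:main} only with a much larger $P$ and a mild restriction on $\delta$
(Proposition~\ref{prop:printed}). As in \cite{LS}, domination is an assumption on the learner, and
the targets have positive coefficients and a single degree. We have not tracked absolute
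constants, and we make no claim about the numerical values reported in \cite{LS}.

\appendix

\section{Why the Printed Statement Needs Correcting}\label{app:counter}

For a ReLU network, the printed expected Hessian trace can mean $H_{\sigma^2}(\theta)$. It can also
mean $H^{\mathrm{ae}}(\theta)=\E\Tr\nabla^2\hat L(\theta+\epsilon)$, with the Hessian taken almost
everywhere. The examples below cover both readings.

\begin{proposition}\label{prop:counter}
Let $\delta=1/4$, and let $P(\sigma;\omega,D,T)$ be any function that tends to $0$ with $\sigma$,
as the analytic $P$ of \cite{LS} does. Whatever the implied constants, Theorem~\ref{thm:main} with
this $P$ fails for uniform inputs after any one of the following changes:
\begin{enumerate}
\item[(a)] \textup{(H1)} is replaced by domination in $H_{\sigma^2}$ and in $H^{\mathrm{ae}}$;
\item[(b)] \textup{(H2)} is replaced by $\kappa(\hat\Theta)\le\Sigma$;
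\item[(c)] \textup{(C1)} is dropped, so that $g_t=p_t+F^\top a_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every parameter $\theta$ used below computes $f$ exactly, so $\kappa(\theta)=0$. Fix $z$ and put
$h_\sigma(Z)=(\cT(z,\theta+\sigma Z)-f(z))/\sigma$. In each example, $h_\sigma$ and its gradient
converge almost everywhere, as $\sigma\to0$, to a function $h$ and its gradient. The network and
its first two almost-everywhere derivatives grow polynomially. Also
$H_{\sigma^2}=2\partial_sU|_{s=\sigma^2}=\sigma^{-1}\E[Z^\top\nabla\hat L(\theta+\sigma Z)]$. By
dominated convergence, the contributions of $z$ to $\bar H$, $H_{\sigma^2}$ and $H^{\mathrm{ae}}$
tend respectively to
\begin{equation}\label{eq:limits}
2\E h^2,\qquad 2\E[h\,Z^\top\nabla h],\qquad 2\E\|\nabla h\|^2,
\end{equation}
and $\sigma^{-2}\E\ell(z,\theta+\epsilon)\to\E h^2$. If $\cT(z,\cdot)$ is smooth near $\theta$,
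then $h$ is linear and all three limits in \eqref{eq:limits} equal $2\|\nabla\cT(z,\theta)\|^2$.
There are finitely many inputs, so the convergence is uniform over samples.

For (a) and (b), take $\omega=1$, $c_1=1$, and $T=D$ large and even. Only position $1$ affects the
output. Put $k=\sum_sz_s$ and $u=u_1$. By \eqref{eq:grid}, the network is smooth near $\Theta$,
we have $\psi'(u)=0$, and every quadruple with $i<k$ is fully active. Hence
\[
A(z):=\|\nabla_{M,\Gamma}\cT(z,\Theta)\|^2\ge32D^2k .
\]
Form $\Theta'$ by doubling $M$ and $\Gamma$, dividing $F$ by $2\sqrt D$, and multiplying $V_2$ by
$\sqrt D$. It computes $f$, and
\[
\|\Theta'\|^2\le\|\Theta\|^2-31D^3,\qquad \|\nabla\cT(z,\Theta')\|^2=A(z)/4+O(D^2).
\]
Here $F$ contributes $O(D^2)$ to the squared gradient, $V_2$ contributes $O(1)$, and $W_1,V_1,W_2$
contribute nothing. The $2D$ units in odd quadruples have output weight zero, and we call them
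idle. Both examples alter only idle units of $\Theta'$, and both keep the norm below $\|\Theta\|$.

\emph{(a)} Give the idle units zero incoming weights. Give half of them bias $0$ and output weight
$\eta\sqrt D$, and the others bias $-\sigma$ and output weight $-2\eta\sqrt D$, where $\eta>0$ is
a small absolute constant. For the resulting $\hat\Theta$,
\[
h=h_0+\eta D\nu\sum_{j=1}^D\big[(Y_j)_+-2(Y_j'-1/\nu)_+\big],\qquad
\nu=\sqrt{1+u^2}\in[1,\sqrt2].
\]
Here $h_0,Y_j,Y_j'$ are independent linear forms in $Z$, the $Y_j,Y'_j$ are standard normal, and
$\|\nabla h_0\|^2\le A/4+O(D^2)$. Let $\varphi$ be the standard normal density. We have
$\varphi(0)\in(0.398,0.399)$, $\varphi(1)>0.24$ and $\E(Y_1-1/\sqrt2)_+<0.142$. Therefore
\[
\E h\ge\eta D^2/10,\qquad
\E[Z^\top\nabla h]=\eta D^2\nu\big(\varphi(0)-2\varphi(1/\nu)\big)<0 .
\]
Thus $\E[h\,Z^\top\nabla h]\le\operatorname{Cov}(h,Z^\top\nabla h)$. By independence, this
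covariance and $\E\|\nabla h\|^2$ are both at most $A/4+O(D^2+\eta^2D^3)$.

With probability at least $1/2$, the sample mean of $k$ is at least $D/2$, and then that of $A$ is
at least $16D^3$. On this event both dominations hold for small $\sigma$, by \eqref{eq:limits}.
However, $\E L(\hat\Theta+\epsilon)\ge\sigma^2\eta^2D^4/200$ for small $\sigma$. Since
$\hat\Theta$ does not depend on the sample, (H2) holds with a $\Sigma$ independent of $m$. Taking
$D$ large, then $\sigma$ small, then $m$ large contradicts \eqref{eq:main}.

\emph{(b)} Give two idle units incoming weight $\e$, bias $-(D+1)/(2D)$ and output weights
$\pm D^{3/2}$. Their outputs cancel. By \eqref{eq:grid}, the network is smooth near this
$\hat\Theta$, and the two units are active exactly when $k>D/2$. In that case the derivatives with
respect to their biases are $\pm D^2$. So $\E L(\hat\Theta+\epsilon)\ge\sigma^2D^4/2$ for small
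$\sigma$.

Take $m=1$. With probability at least $1/3$, the training point has $D/4\le k\le D/2$. There the
squared gradient is $A/4+O(D^2)<A$, so for small $\sigma$ domination holds in all three senses.
Since $\kappa(\hat\Theta)=0$, we may take $\Sigma$ arbitrarily small. For large $D$ this
contradicts \eqref{eq:main}.

\emph{(c)} Take $D=1$, $\omega=2$, $S_t=\{t\}$, $c_t=1/\sqrt2$, $T$ even and $\hat\Theta=\Theta$.
The network is smooth near $\Theta$, by \eqref{eq:grid} and because $u_{T+1}$ has odd denominator.
Add $\tau$ to the entry of $F$ that links the unit with bias $1/2$ to the coordinate $p_1$. The
$t$-th logit of the second layer gains $\tau(u_t+\frac12)\ln(c_1T^2)$, so
\[
\partial_\tau\cT|_{\tau=0}=\tfrac{\sqrt2}{4}(y_1-y_2)(u_1-u_2)\ln(c_1T^2).
\]
When $z_1\ne z_2$ this has absolute value $\gtrsim\ln T$. Thus
$\E L(\Theta+\epsilon)\gtrsim\sigma^2\ln^2T$ for small $\sigma$, while $\omega D^3=2$. Take $T$
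large, then $\sigma$ small, then $m$ large.
\end{proof}

\section{What Holds under the Other Readings}\label{app:variants}

\subsection{Removing the Conventions}

\begin{proposition}
Without \textup{(C1)}, Theorem~\ref{thm:main} holds with $\omega D^3$ replaced throughout by
$\omega D^3+\omega^2D^2\ln^2T$. Without \textup{(C2)}, it holds with $T^{-2}$ added to the right
side of \eqref{eq:main}. The two changes may be combined.
\end{proposition}
\begin{proof}
Without (C1), the bounds \eqref{eq:sizes}, \eqref{eq:y} and $\gamma\lesssim\sqrt Dr^3$ are
unchanged, so only the middle term of \eqref{eq:split} is affected. Put
$\zeta=\tilde a_{T+1}^\top\epsilon_Fp_{T+1}$, so that $|\zeta|\lesssim r^3$. The $t$-th logit
changes by
\[
\zeta\,w^\top p_t+(1+\zeta)\,\tilde a_t^\top\epsilon_Fw+\tilde g_{T+1}^\top\epsilon_{W_2}\tilde g_t .
\]
Condition on all $\tilde a_t$ and $\tilde y_t$. Reveal $\epsilon_Fp_{T+1}$, then the remaining
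positional columns of $\epsilon_F$, then $\epsilon_{W_2}$. Since $\e$, $p_{T+1}$ and $w$ are
orthogonal, each of the three increments is a centered Gaussian given the past. Apply
Lemma~\ref{lem:att} to each in turn. The third is handled as before. The first two have
conditional variance $O(\sigma^2\|w\|^2Dr^{10})$, and $C^2\max_t\tilde y_t^2\lesssim\omega Dr^6$.
They therefore add $O(\sigma^2\omega^2D^2\ln^2T\;\E r^{16})$.

Without (C2), the proof of Theorem~\ref{thm:stable} is unchanged, but $\Theta$ is no longer exact.
The positions $t>\omega$ receive total weight at most $1/(CT)$, and all $y_t$ lie in $[0,1]$. So
$|\cT(z,\Theta)-f(z)|\le1/T$. By $(a+b)^2\le2a^2+2b^2$, the right side of \eqref{eq:transfer} is at
most twice the bound of Theorem~\ref{thm:stable} plus $\hat L(\Theta)$, and
$\hat L(\Theta)\le T^{-2}$.
\end{proof}

Under (C1), Theorem~\ref{thm:stable} uses nothing about the positions and the attention matrices
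except $\|p_t\|\lesssim1$, $p_t\perp\e$ and $W_2\e=W_2^\top\e=0$. It therefore also covers the
randomly projected construction of \cite{LS}, whenever the projected positions have bounded norm.
Step~2 then gives the bound with the actual $n$ and $\|\Theta\|^2$, and with $\hat L(\Theta)$
added. In \cite{LS}, the error of the projection and its effect on the norm are neglected.

\subsection{Keeping the Printed Hypotheses}

The printed hypotheses do give an inequality of the form \eqref{eq:main} if $P$ may be a large
polynomial that does not vanish at $\sigma=0$. The proof is an Occam argument \cite{blumer}. It
does not use sharpness, (C1) or (C2).

\begin{proposition}\label{prop:printed}
Let $R=\|\Theta\|$ and $B=\sqrt{2\Sigma^2\big(2R^2/\sigma^2+\ln(1/\delta)\big)/m}$. With
probability at least $1-\delta$, every interpolator with $\|\hat\Theta\|\le R$ and
$\kappa(\hat\Theta)\le\Sigma$ satisfies
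\[
\E L(\hat\Theta+\epsilon)\le\sigma^2P_0+2B,\qquad P_0=O\big(n(R+\sigma\sqrt n)^{22}\big).
\]
If $\ln(1/\delta)\le R^2/\sigma^2$, this implies \eqref{eq:main} with $P=P_0$.
\end{proposition}
\begin{proof}
Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On the parameter ball of radius
$\rho\ge1$, the sizes and Lipschitz constants of $b_t$, $a_t$ and $g_t$ are therefore $O(\rho)$,
$O(\rho^2)$ and $O(\rho^3)$. The second logits are $O(\rho^7)$-Lipschitz, and $\cT$ is
$O(\rho^{11})$-Lipschitz.

Put $\eta=\sigma\sqrt n$. The ball of radius $R$ has an $\eta$-net of size at most
$\exp(2R^2/\sigma^2)$: one point suffices if $\eta\ge R$, and $(1+2R/\eta)^n$ points suffice
otherwise. Moving to the nearest net point changes $\cT$ by at most $\beta=O(R^{11}\eta)$. For a
net point $\theta$, let $\mathcal A_\theta=\{z:|\cT(z,\theta)-f(z)|\le\beta\}$. This set contains
the sample with probability $\Pr(\mathcal A_\theta)^m$. By a union bound, with probability at least
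$1-\delta$, every $\mathcal A_\theta$ that contains the sample has
$\Pr(\mathcal A_\theta)\ge\exp(-B^2/(2\Sigma^2))$.

This applies to the net point $\theta$ nearest to $\hat\Theta$. On $\mathcal A_\theta$ we have
$\ell(z,\hat\Theta)\le4\beta^2$, so the sub-Gaussian tail bound gives
$\Pr(\mathcal A_\theta)\le\exp\big(-(L(\hat\Theta)-4\beta^2)_+^2/(2\Sigma^2)\big)$. Hence
$L(\hat\Theta)\le4\beta^2+B$. The first claim now follows from
\[
\E L(\hat\Theta+\epsilon)\le2L(\hat\Theta)+O\big(\E[(R+\|\epsilon\|)^{22}\|\epsilon\|^2]\big).
\]
If $\ln(1/\delta)\le R^2/\sigma^2$, then
$B^2\le\frac{\Sigma^2}{2m}\big(11R^2/\sigma^2+\ln(1/\delta)\big)$, and \eqref{eq:norm} gives the
second claim.
\end{proof}

\end{document}
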